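# The Fully Kernel Adjusted Estimator Has No Exceptional Bandwidths in Large Multivariate Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A kernel adjusted estimator takes a rescaled pilot estimate as its kernel. Repeating the adjustment removes the pilot and leaves an equation for a density that is its own kernel, with one bandwidth $b\in(0,1)$. For $n\ge n_0(d)$ observations from any density on $\mathbb R^d$, $d\ge2$, we prove that almost surely, for all $b$ simultaneously, this equation has a solution if and only if $nb^d>1$. Thus the self-similar measures generated by a typical large digit set have no exceptional contraction ratio. For $d=1$ exceptions can occur, but only when $nb\le4^{1/n}$. The solution is Hölder continuous whenever $nb^d>C_d\log n$, and for $b=n^{-1/(2s+d)}$ its order of smoothness tends to $s$. Under moment and smoothness conditions, we obtain an expansion that is uniform over polynomial ranges of bandwidths, and asymptotic normality of the conditional density estimator with a data-driven bandwidth.*

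**Key words:** Conditional Density Estimation, Adjusted Kernel, Data-Driven Bandwidth, Self-Similar Measure.

**AMS Subject Classifications:** 62G07, 62G20, 28A80

## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent random vectors in $\mathbb R^d$ with density $f$ and sample mean $\bar Z$. When $Z_i=(X_i,Y_i)$, so that $d\ge2$, an estimate of $f$ provides an estimate of the conditional density

$$f(y|x)=\frac{f(x,y)}{f_X(x)},\qquad f_X(x)>0. \tag{1}$$

The classical estimator of (1), studied by Hyndman et al. in [12], uses kernels fixed in advance. Srihera and Stute proposed in [22] to draw the kernel from the location-scale family of $f$ itself. Eichner and Stute carried this idea to regression in [4], and Chakhchoukh and Yahia to conditional densities in [3]. Since $f$ is unknown, these authors replace it by a pilot kernel estimate $f_n$. Written in dimension $d$, their adjustment is

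$$f_n\longmapsto\frac1{nb^d}\sum_{i=1}^nf_n\Big(\bar Z+\frac{z-Z_i}{b}\Big), \tag{2}$$

where $b$, their $h/\sigma$, is to be selected from the data.

The result still depends on the kernel and bandwidth of the pilot. An estimator whose kernel belongs exactly to its own location-scale family must instead be a probability density $g$ satisfying

$$g(z)=\frac1{nb^d}\sum_{i=1}^ng\Big(\bar Z+\frac{z-Z_i}{b}\Big)\quad\text{a.e.} \tag{3}$$

A different fixed point, based on the optimal Fourier filter, was considered by Bernacchia and Pigolotti in [2].

Equation (3) defines a self-similar measure, see [11], and this measure need not have a density. For two points on the line it is a Bernoulli convolution. Solomyak proved in [20] that a density then exists for almost every $b>1/2$, while Erdős showed in [6] that none exists when $1/b$ is a Pisot number. Shmerkin [19] reduced the exceptional set to Hausdorff dimension zero; see [21] for results on typical parameters in higher dimensions. The recent preprint [15] determines the dimension of every self-similar measure on the line, but full dimension does not by itself give a density.

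For a *fixed* $b<1/2$ with $nb^d>1$, transversality gives a density for almost every sample, see [13] and [16]. It gives continuity when $nb^{2d}>1$, see [7], a condition that excludes the usual bandwidth $n^{-1/(d+4)}$ if $d>4$. In these results the exceptional set of samples depends on $b$. They therefore do not cover a bandwidth selected from the sample, which is the purpose of kernel adjustment.

In this paper we show that, for $d\ge2$ and large $n$, one null set serves for all bandwidths, with the exact threshold $nb^d>1$. The same statement is false for $d=1$. We also determine the smoothness of the solution asymptotically and develop its uniform in bandwidth theory, as Einmahl and Mason did in [5] for fixed kernels.

Section 2 defines the estimator and treats its existence, smoothness, limit distribution and bandwidth choice. Section 3 evaluates its asymptotic constants in the normal regression model of [3].

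## 2. Main Results

### 2.1. The proposed estimator

Let $J_0,J_1,\dots$ be independent and uniform on $\{1,\dots,n\}$, and independent of the sample. We write $P_J$ and $E_J$ for probability and expectation over these indices. Given the sample, let $\mu_b$ be the law of $\sum_{k\ge0}b^kZ_{J_k}$.

The map (2) sends the law of $W$ to that of $Z_{J_0}+b(W-\bar Z)$, with $W$ independent of $J_0$. From any pilot, its iterates converge weakly to the translate of $\mu_b$ by $-b\bar Z/(1-b)$. Hence (3) has a solution exactly when $\mu_b$ has a density $g_b$. The solution is then unique, and equals

$$\hat f_b(z)=g_b\Big(z+\frac{b\bar Z}{1-b}\Big). \tag{4}$$

We take the continuous version whenever there is one.

If $Z=(X,Y)$ with $X\in\mathbb R^p$, $1\le p<d$, the marginal $\hat f_{X,b}$ of $\hat f_b$ is the estimator (4) computed from $X_1,\dots,X_n$. Where this marginal is positive, we put

$$\hat f_b(y|x)=\frac{\hat f_b(x,y)}{\hat f_{X,b}(x)}. \tag{5}$$

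The estimator (4) is affine equivariant, and (5) is a probability density in $y$.

Below, $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$, and $v\cdot Z=\sum_jv_jZ_j$ for $v\in\mathbb R^n$. The characteristic function of $\mu$ is denoted by $\mathcal F\mu$. For a word $w=(w_0,\dots,w_{m-1})$ in the letters $1,\dots,n$, we put $z_w=\sum_{k<m}b^kZ_{w_k}$.

### 2.2. Existence for all bandwidths

We use two theorems of Hochman. Let $\nu$ be the law of $\sum_{i\ge0}\lambda^i\xi_i$, where $0<\lambda<1$ and the $\xi_i$ are i.i.d. with finitely many values in $\mathbb R^d$. Its local dimension exists and equals a constant $\dim\nu$ almost everywhere, see [8]. Let $\nu^{(\ell)}$ be the law of the sum of the first $\ell$ terms.

**(H1)** ([9], Theorem 1.3.) Let $d=1$ and $\dim\nu<1$. For every $Q>1$, the entropy of $\nu^{(\ell)}$ on a grid of mesh $\lambda^{Q\ell}$ is $(\dim\nu+o(1))\,\ell\log(1/\lambda)$.

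**(H2)** (A case of [10], Theorem 1.5.) Let $\xi_i$ be uniform on $M$ points, with $M\lambda^d>1$. Suppose that, for some $c>0$ and all large $\ell$, the $M^\ell$ partial sums are at mutual distances at least $c^\ell$. Then either $\dim\nu=d$, or there is a subspace $V$ with $0<\dim V<d$ such that almost all conditional measures of $\nu$ on the translates of $V$ have dimension $\dim V$.

**Theorem 2.1.** *For each $d$ there is $n_0(d)$ such that, for $n\ge n_0(d)$ and any density $f$ on $\mathbb R^d$, the following holds with probability one, simultaneously for all $b\in(0,1)$.*

*(i) If $d\ge2$, equation (3) has a solution if and only if $nb^d>1$.*

*(ii) If $d=1$, it has a solution when $nb>4^{1/n}$, and none when $nb\le1$.*

*Moreover, for $d=1$ there is, with positive probability, a bandwidth with $nb>1$ for which (3) has no solution.*

**Proof.** The almost sure assertions amount to showing that certain sets of samples are Lebesgue null. In Steps 1–5 we may therefore take the $Z_j$ standard normal.

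Put $I=[n^{-1/d},n^{-1/(3d)}]$. For $k\ge2$, let $\nu_{b,k}$ be the law of $\sum_{i:\,k\nmid i}b^iZ_{J_i}$, so that

$$\mu_b=\nu_{b,k}*\mu_{b^k}. \tag{6}$$

Following the scheme of Shmerkin [19], we show that the first factor has full dimension and the second has Fourier decay. Both facts must be proved for every ratio.

*Step 1: Fourier decay.* We claim that almost surely

$$|\mathcal F\mu_b(t)|=O(|t|^{-\gamma})\quad\text{for every sufficiently small } b,\text{ with some }\gamma=\gamma(b)\in(0,\tfrac12), \tag{7}$$

$$|\mathcal F\nu_{b,k}(t)|^2=O(|t|^{-d+1/2})\quad\text{for all } b\in I,\ k\ge12d. \tag{8}$$

For a set $S$ of nonnegative integers, let $\mu_{b,S}$ be the law of $\sum_{i\in S}b^iZ_{J_i}$. Let $q\ge1$ be an integer with $qb\le1/4$. Using $2q$ independent index sequences, we have

$$E|\mathcal F\mu_{b,S}(t)|^{2q}=E_Je^{-|t|^2|v|^2/2},\qquad v=\sum_{i\in S}b^ic_i,\quad c_i=\sum_{l=1}^q\big(e_{J_i^l}-e_{J_i^{q+l}}\big).$$

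The entries of $c_i$ are integers of modulus at most $q$. If $i$ is the first element of $S$ with $c_i\neq0$, then $|v|\ge b^i(1-qb/(1-b))\ge\frac23b^i$. Thus, with $\pi_q=P_J(c_i=0)$, for every $m$,

$$E|\mathcal F\mu_{b,S}(t)|^{2q}\le\pi_q^{\#(S\cap[0,m))}+e^{-|t|^2b^{2m}/5}. \tag{9}$$

The number $\pi_q$ is at most the largest probability in the equiprobable multinomial law with $q$ trials and $n$ cells. Hence $\pi_q\le q!/n^q$, and Stirling's formula gives $\pi_q\le C_nq^{-(n-1)/2}$.

For dyadic $T$, consider $T\le|t|\le2T$ and $b$ in a subinterval of $(0,1/4]$. This region has a net of mesh $T^{-d-2}$ with $O(T^D)$ points, where $D=(d+2)^2$. For each sample, $\mathcal F\mu_{b,S}(t)$ is $O(T)$-Lipschitz in $(t,b)$ there. By the Borel–Cantelli lemma, it suffices to bound the failure probability at each net point by $O(T^{-D-1})$.

For (7), take $q\ge8$ so large that $\pi_q\le q^{-n/3}$, and let $b\in[1/(8q),1/(4q)]$. These countably many intervals cover all small $b$. With $m=\lfloor\log T/(2\log(1/b))\rfloor$, the bound (9) is $O(T^{-n/12})$. Therefore

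$$P\big(|\mathcal F\mu_b(t)|>T^{-1/(2q)}\big)=O(T^{1-n/12}),$$

which suffices for $n\ge12(D+2)$.

For (8), take $\epsilon=1/(12d)$, $q=4(D+1)$ and $m=\lfloor(1-\epsilon)\log T/\log(1/b)\rfloor$. For large $n$ we have $qb\le1/4$ on $I$ and $\pi_q\le n^{-(1-\epsilon)q}$. Also $\log(1/b)\le(\log n)/d$, and $S=\{i:k\nmid i\}$ has density at least $1-\epsilon$. So (9) is $O(T^{-qd(1-\epsilon)^3})=O(T^{-q(d-1/4)})$. Markov's inequality gives

$$P\big(|\mathcal F\nu_{b,k}(t)|^2>T^{-d+1/2}\big)=O(T^{-q/4})=O(T^{-D-1}).$$

*Step 2: separation.* Call two distinct words $w,w'$ of length $m$ *close* at $b$ if $|z_w-z_{w'}|\le n^{-6m}$. Their *leading pair* is $\{w_i,w'_i\}$, where $i$ is the first position at which they differ. We claim that almost surely, for all large $m$ and all $b\in I$:

- if $d\ge2$, no two words are close;
- if $d=1$, all close pairs have the same leading pair, which may depend on $m$ and $b$.

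Put $v(b)=\sum_{j=i}^{m-1}b^{j-i}(e_{w_j}-e_{w'_j})$ and $r=n^{-5m}$. Closeness implies $|v(b)\cdot Z|\le r$. The derivative of $v(b)\cdot Z$ in $b$ has norm at most $4\max_j|Z_j|$. For large $m$ it follows that $|v(b')\cdot Z|\le mr$ at the nearest point $b'$ of an $r$-net of $I$.

We have $v(b')=e_{w_i}-e_{w'_i}+O(b')$ in Euclidean norm, with an absolute constant. For $d\ge2$, the last event therefore has probability $O((mr)^2)$. For $d=1$, two such vectors with different leading pairs have Gram determinant at least $1$ when $n$ is large. The two corresponding events then have joint probability $O((mr)^2)$. In both cases the union over words and net points has probability $O(n^{4m}m^2r)=O(m^2n^{-m})$, which is summable.

*Step 3: full dimension.* Fix a sample for which Steps 1 and 2 hold. Let $b\in I$ satisfy $nb^d>1$ if $d\ge2$, or $nb>4^{1/n}$ if $d=1$. We show that $\nu=\nu_{b,k}$ has dimension $d$ for all large $k$.

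This measure is of the form considered in (H1) and (H2), with $\lambda=b^k$. Up to a common translation, the partial sums defining $\nu^{(\ell)}$ are the $z_w$ with $w$ of length $m=k\ell$ and $w_i=1$ for $k\mid i$. Suppose that $\dim\nu<d$.

Let $d\ge2$. For large $k$ we have $n^{k-1}b^{kd}>1$, so Step 2 and (H2) provide a subspace $V$. Put $u=d-\dim V\le d-1$. By (8), $\mathcal F\nu$ is square integrable on $V^\perp$. Hence the projection of $\nu$ on $V^\perp$ is absolutely continuous.

On the other hand, $\nu$ is carried by a Borel set of zero $s$-dimensional Hausdorff measure, for some $s\in(u,d)$. By the slicing inequality ([14], Theorem 7.7), Lebesgue almost every slice of this set parallel to $V$ has dimension at most $s-u<\dim V$. Since the projection is absolutely continuous, the same bound holds for almost every conditional measure of $\nu$. This contradicts the choice of $V$.

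Let $d=1$, and use a grid of mesh $b^{20m}\le n^{-6m}$. Given the cell containing $z_w$ and the letters before position $i$, Step 2 shows that $w_i$ is either determined or confined to one fixed pair. A free letter belongs to that pair with probability $2/n$. Its conditional entropy is therefore at most $(2/n)\log2$. By the chain rule, the entropy of the cell is at least $\ell(k-1)\log(n4^{-1/n})$. Now (H1) gives

$$\dim\nu\ge\Big(1-\frac1k\Big)\frac{\log(n4^{-1/n})}{\log(1/b)}.$$

The right side exceeds $1$ for large $k$, again a contradiction.

*Step 4: absolute continuity.* Keep $b$ as in Step 3, and take $k$ so large that (7) also applies to $b^k$, with exponent $\gamma$. Since $\dim\nu=d$, the measure $\nu$ is an increasing limit of restrictions $\nu'$, each satisfying a bound $\nu'(B(z,r))\le Cr^{d-\gamma}$. Each $\nu'$ has finite $(d-2\gamma)$-energy, that is,

$$\int|\mathcal F\nu'(t)|^2|t|^{-2\gamma}dt<\infty.$$

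Thus $\nu'*\mu_{b^k}$ has a square integrable density. By (6), $\mu_b$ is absolutely continuous.

If $b>n^{-1/(3d)}$, repeated squaring gives a power $b^j\in(n^{-2/(3d)},n^{-1/(3d)}]$. The measure $\mu_{b^j}$ is absolutely continuous and is a convolution factor of $\mu_b$. Existence is proved.

*Step 5: nonexistence.* Let $F$ be the support of $\mu_b$. It is the union of the $n^m$ sets $z_w+b^mF$, so its volume $|F|$ is zero when $nb^d<1$.

For the single value $b=n^{-1/d}$ we use the density argument of Peres, Simon and Solomyak [17]. If $|F|>0$, these $n^m$ sets meet only in null sets. But $|F\cap(F+u)|>0$ for all small $u$. Hence, for some rational $\epsilon>0$, the sample lies in the closed set

$$G_\epsilon=\{|z_w-z_{w'}|\ge\epsilon b^m\text{ for all }m\text{ and all }w\ne w'\text{ of length }m\}.$$

We show that $G_\epsilon$ is null. For every sample, two of the sets $Z_j+bF$ intersect. Otherwise the $r$-neighbourhood and the $br$-neighbourhood of $F$ would have the same volume for small $r$, which is impossible. So for each $m$ there are words with $w_0\ne w'_0$ and $|z_w-z_{w'}|\le b^m\operatorname{diam}F$.

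Here $z_w-z_{w'}=v\cdot Z$, with $v_{w_0}\ge2/3$ and $\sum_j|v_j|\le3$. Moving $Z_{w_0}$ by $O(b^m)$ makes $v\cdot Z$ vanish. The open ball of radius $\epsilon b^m/3$ about the new sample misses $G_\epsilon$. Thus $G_\epsilon$ has no Lebesgue density point.

*Step 6: exceptions on the line.* Let $d=1$ and $b=(Z_1-Z_2)/(Z_3-Z_4)$. The quadruples with $1<nb<2^{1/n^2}$ form a nonempty open set, invariant under common translations and dilations. By considering a density point of $\{f>0\}$, we see that this set has positive probability.

On it $Z_1+bZ_4=Z_2+bZ_3$, so the entropy $H$ of $Z_{J_0}+bZ_{J_1}$ satisfies

$$H\le2\log n-2n^{-2}\log2<2\log(1/b).$$

By the law of large numbers, all but $o(1)$ of the mass of $\mu_b$ lies in $e^{m(H+o(1))}$ intervals of length $O(b^{2m})$. Their total length tends to zero, so $\mu_b$ has no density. ■

### 2.3. Smoothness for all bandwidths

Pointwise estimation requires a continuous solution. Let $s^*(b)$ be the supremum of the $s$ for which $\hat f_b$ belongs to the Hölder space $C^s(\mathbb R^d)$. Put $C_0=700(d+2)$.

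**Theorem 2.2.** *For $n$ large enough, depending only on $d$, and any density $f$, the following holds with probability one. For every $b\in(0,1)$ with $nb^d>C_0\log n$, the estimator $\hat f_b$ is Hölder continuous. If also $b\le(\log n)^{-2}$, then*

$$s(b):=\frac{\log\big(nb^d/(C_0\log n)\big)}{2\log(1/b)}\ \le\ s^*(b)\ \le\ \frac{\log(C_1nb^d)}{2\log(1/b)}, \tag{10}$$

*where $C_1$ is an absolute constant. In particular, $s^*(n^{-1/(2s+d)})\to s$ almost surely for every $s>0$.*

High moments were used by Bárány and Rams [1] to prove continuity when every node of a self-similar construction is perturbed independently. Here the same $n$ observations recur at every level. We replace independence by the fact that a subspace of small dimension is near few coordinate vectors: its orthogonal projection $\Pi$ satisfies $\sum_j|\Pi e_j|^2=\operatorname{rank}\Pi$.

**Proof.** As before, we may take the $Z_j$ independent and normal with identity covariance. For later use we allow arbitrary means.

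Let $\chi$ be smooth and even, with $0\le\chi\le1$, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Let $\Delta_{T,b}$ be the real function with Fourier transform $(\chi(t/2T)-\chi(t/T))\mathcal F\mu_b(t)$.

Assume that $nb^d>C_0\log n$ and $b\le(\log n)^{-2}$. Let $q$ be the least even integer with $q\ge10(d+2)\log n$, and define $\alpha$ by $b^\alpha=9q/n$. For large $n$,

$$d<\alpha\le q,\qquad qb\le1/20,\qquad10^4q^5\le n,\qquad9e^2q\le C_0\log n.$$

Take independent copies $a^l=\sum_kb^ke_{J_k^l}$, $1\le l\le q$. For $t=(t_1,\dots,t_q)\in(\mathbb R^d)^q$, let $M(t)=\sum_la^lt_l^{\top}$, an $n\times d$ matrix with Frobenius norm $\|M(t)\|$. Put

$$\Gamma=\prod_{l=1}^q\operatorname{dist}\big(a^l,\operatorname{span}(a^1,\dots,a^{l-1})\big),\qquad\rho=\min\{\|M(t)\|:1\le|t_l|\le4\text{ for all }l\}.$$

We have $|E\prod_l\mathcal F\mu_b(t_l)|\le E_Je^{-\|M(t)\|^2/2}$ and $\int e^{-\|M(t)\|^2/4}dt=(4\pi)^{dq/2}\Gamma^{-d}$. Fourier inversion therefore gives

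$$E\,\Delta_{T,b}(z)^q\le E_J\big[\Gamma^{-d}e^{-T^2\rho^2/4}\big]. \tag{11}$$

*Step 1: the volume $\Gamma$.* Let $U$ be a fixed subspace of dimension less than $q$. Let $a$ be one of the copies, and $a_{<k}$ the sum of its first $k$ terms. If $\operatorname{dist}(a,U)\le b^m$, then for each $k<m$,

$$\operatorname{dist}(e_{J_k},U+\mathbb Ra_{<k})\le b+\frac b{1-b}\le\frac12.$$

Given the earlier indices, at most $2q$ values of $J_k$ have this property. Hence $P_J(\operatorname{dist}(a,U)\le b^m)\le(2q/n)^m$, and

$$E_J\operatorname{dist}(a,U)^{-\alpha}\le1+b^{-\alpha}\sum_{m\ge0}(2/9)^m\le n.$$

Conditioning successively on the copies, we obtain

$$E_J\Gamma^{-\alpha}\le n^q. \tag{12}$$

*Step 2: the minimum $\rho$.* Suppose that $\rho\le b^m$, with the minimum attained at $t$, and let $k<m$. Put

$$G=\sum_le_{J_k^l}t_l^\top,\qquad N=-b^{-k}\sum_la^l_{<k}t_l^\top.$$

Then $\|G-N\|\le b+4qb/(1-b)\le1/2$, and so $\|N\|\le5q$. Let $\Pi_k$ be the projection on the span of $a^1_{<k},\dots,a^q_{<k}$. It depends only on the indices before level $k$, and $\Pi_kN=N$.

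If $j$ occurs exactly once among $J_k^1,\dots,J_k^q$, row $j$ of $G$ has norm at least $1$. Row $j$ of $N$ then has norm at least $1/2$, so $j$ belongs to

$$H_k=\{j:|\Pi_ke_j|\ge1/(10q)\}.$$

This set has at most $100q^3$ elements and does not depend on $t$. Thus every value outside $H_k$ that occurs at level $k$ occurs at least twice.

If exactly $i$ of the $q$ indices fall outside $H_k$, at least $i/2$ of these must repeat an earlier one. Given the previous levels, the required event therefore has probability at most

$$\sum_{i=0}^q\binom qi\Big(\frac{100q^3}n\Big)^{q-i}2^i\Big(\frac qn\Big)^{i/2}\le\Big(\frac{9q}n\Big)^{q/2}.$$

It follows that $P_J(\rho\le b^m)\le b^{\alpha qm/2}$, and hence $P_J(\rho\le r)\le n^{q/2}r^{\alpha q/2}$ for all $r>0$. Consequently

$$E_Je^{-T^2\rho^2/4}\le n^{q/2}T^{-\alpha q/2}\int_0^\infty e^{-u}(4u)^{\alpha q/4}du\le n^qT^{-\alpha q/2}. \tag{13}$$

In the last step, the integral is at most $(\alpha q)^{\alpha q/4}\le b^{-\alpha q/2}\le n^{q/2}$.

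Apply Hölder's inequality to (11), with exponents $\alpha/d$ and $\alpha/(\alpha-d)$. By (12) and (13),

$$E\,\Delta_{T,b}(z)^q\le n^qT^{-(\alpha-d)q/2}. \tag{14}$$

*Step 3: uniformity.* For $\lambda\ge d$, let $I(\lambda)$ consist of the bandwidths under consideration that lie in $[n^{-2/\lambda},n^{-1/\lambda}]$. We show that, for $T\ge\max(n,T_0(d,\lambda))$,

$$P\Big(\max_j|Z_j|\le T,\ \sup_{b\in I(\lambda)}T^{s(b)}\|\Delta_{T,b}\|_\infty>2n\Big)\le T^{-2}. \tag{15}$$

On $I(\lambda)$ we have $s(b)\le\lambda/2$, $|s'(b)|\le\lambda n$, and

$$\frac{\alpha-d}2-s(b)\ge\frac1{\log(1/b)}\ge\frac{\lambda}{2\log n}.$$

By (14), $P(T^{s(b)}|\Delta_{T,b}(z)|>n)\le T^{-5(d+2)\lambda}$ for each $(z,b)$.

Suppose that $\max_j|Z_j|\le T$. Then $\mu_b$ is carried by $\{|z|\le2T\}$. The rapid decay of the inverse transform of $\chi$ gives $T^{s(b)}|\Delta_{T,b}(z)|\le1$ for $|z|>3T$. The first derivatives of $\Delta_{T,b}(z)$ in $(z,b)$ are $O(T^{d+2})$, so $T^{s(b)}\Delta_{T,b}(z)$ is $T^{4\lambda}$-Lipschitz. Finally, $\{|z|\le3T\}\times I(\lambda)$ has a $T^{-4\lambda}$-net with at most $T^{5(d+1)\lambda}$ points. A union bound proves (15).

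For fixed $n$, finitely many sets $I(\lambda)$ cover our range. By the Borel–Cantelli lemma, almost surely $\|\Delta_{T,b}\|_\infty=O(T^{-s(b)})$ along dyadic $T$, for all these $b$. The Littlewood–Paley characterization of Hölder spaces gives $s^*(b)\ge s(b)>0$.

If $b>(\log n)^{-2}$, some power $b^j$ lies in $((\log n)^{-4},(\log n)^{-2}]$. Then $\mu_b$ has the convolution factor $\mu_{b^j}$, whose density is Hölder continuous.

*Step 4: the upper bound.* Put $\psi(t)=n^{-1}\sum_je^{it\cdot Z_j}$, and let $A(T)$ be the average of $\log|\psi|$ over $[T,2T]^d$. Let $\mathfrak m=E\log|n^{-1}\sum_j\omega_j|$, with $\omega_j$ independent and uniform on the unit circle. Ullrich's inequality [23] states that $\exp E\log|\sum_jc_j\omega_j|\ge c(\sum_j|c_j|^2)^{1/2}$, with an absolute $c>0$. Thus $-2\mathfrak m\le\log(C_1n)$.

Let $x_j$ be the first coordinate of $Z_j$. Almost surely $2\pi,x_1,\dots,x_n$ are rationally independent. The function

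$$\omega\longmapsto\int_0^1\log\Big|n^{-1}\sum_j\omega_je^{iux_j}\Big|\,du$$

is continuous on the torus. Indeed, the sum is a nonzero entire function of $u$, and its zeros vary continuously by Hurwitz's theorem. By unique ergodicity of the rotation through $(x_1,\dots,x_n)$, the orbit averages of this function converge to $\mathfrak m$ uniformly in $\omega$. Integrating over the other coordinates of $t$, we get $A(T)\to\mathfrak m$. Also $A$ is bounded, and $A(T)=O(T)$ as $T\to0$.

For every $b$, the average of $\log|\mathcal F\mu_b|$ over $[T,2T]^d$ is therefore

$$\sum_{k\ge0}A(b^kT)=(\mathfrak m+o(1))\frac{\log T}{\log(1/b)}.$$

By Jensen's inequality, $\int_{[T,2T]^d}|\mathcal F\mu_b|^2\ge T^{d+2\mathfrak m/\log(1/b)+o(1)}$. Since $g_b$ has compact support, this integral is $O(T^{-2s})$ for every $s<s^*(b)$. The upper bound in (10) follows. ■

Theorem 2.2 does not settle continuity for $1<nb^d\le C_0\log n$. On the line, some gap between existence and continuity is unavoidable. The relation $Z_1+bZ_4=Z_2+bZ_3$ places mass at least $(2/n^2)^m$ on an interval of length $O(b^{2m})$, which rules out a bounded density when $nb<\sqrt2$.

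### 2.4. Asymptotic properties

We use the following assumptions on the density $f$ of $Z$.

$(A_1)$: $E|Z|^2<\infty$. We write $\theta=EZ$ and $\Sigma=\operatorname{Cov}(Z)$.

$(A_2)$: $f$ is continuously differentiable, and $(1+|z|)|\nabla f(z)|$ is bounded and integrable.

$(A_3)$: $f$ has bounded and continuous second derivatives.

Note that $(A_2)$ makes $f$ bounded. Let $K_b$ be the density of $W_b=\sum_{k\ge0}b^k(Z'_k-\theta)$, where the $Z'_k$ are independent copies of $Z$. In particular, $K_0=f(\theta+\cdot)$ is the ideal kernel of [22] and [3]. We compare $\hat f_b$ with the ordinary kernel estimator

$$\tilde f_b(z)=\frac1{nb^d}\sum_{i=1}^nK_b\Big(\frac{z-Z_i}b\Big),$$

whose kernel requires knowledge of $f$.

**Theorem 2.3.** *Assume $(A_1)$ and $(A_2)$, and fix $0<\eta<1/(2d)$. Almost surely, uniformly in $b\in I_n=[n^{-1/d+\eta},n^{-\eta}]$,*

$$\|\hat f_b-\tilde f_b\|_\infty=O\Big(\frac{\log n}{nb^d}+\sqrt{\frac{\log n}n}\Big),\qquad\|\hat f_b-E\tilde f_b\|_\infty=O\Big(\sqrt{\frac{\log n}{nb^d}}\Big). \tag{16}$$

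The first bound is $o((nb^d)^{-1/2})$. Learning the kernel thus has no first order cost, however $b\in I_n$ is selected.

**Proof.** Constants may depend on $f$ and $\eta$. Write $\delta=\log n/(nb^d)$ and $\epsilon=\delta+(\log n/n)^{1/2}$. Let $D_c$ denote the image of a measure under $z\mapsto cz$, so that $D_cu=c^{-d}u(\cdot/c)$ for functions. Let $P_n$ be the empirical measure. The event $\Omega_n=\{\max_j|Z_j|\le n^2\}$ has probability $1-O(n^{-3})$.

*Step 1: reduction to a finite sum.* Put $\sigma=n^{-4}$. Since $\nabla f$ is integrable, adding independent $N(0,\sigma^2I)$ errors changes the law of the sample by $O(n^{-3})$ in total variation.

Conditionally on the original sample, apply (15) to the perturbed sample divided by $\sigma$, with $T=2^in^6$, $i\ge0$. A fixed finite family of values of $\lambda$ covers $I_n$, and $s(b)\ge\eta/4$ on $I_n$ for large $n$. The part of the density with frequencies $O(n^6)$ is polynomially bounded in $n$, as is its gradient. Summing the remaining dyadic pieces and undoing the scaling and the perturbation, we find that, with probability $1-O(n^{-3})$,

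$$|g_b(z)-g_b(z')|\le n^C|z-z'|^{\eta/4}\quad\text{for all }z,z'\text{ and all }b\in I_n.$$

Let $\kappa$ be a smooth compactly supported density. Choose $r=n^{-C_2}$ with $C_2\ge4$ and $n^Cr^{\eta/4}\le n^{-2}$. Then choose a constant integer $L\ge3$ with $n^{2-\eta L}r^{-d-1}\le n^{-2}$; in particular $b^L\le r$. Convolving with $D_r\kappa$ and truncating the series shows that almost surely, uniformly on $I_n$,

$$\|g_b-S_b\|_\infty=O(n^{-2}),\qquad S_b=P_n*D_bP_n*\dots*D_{b^{L-1}}P_n*D_r\kappa. \tag{17}$$

*Step 2: moment inequalities.* Now put $q=\lceil\log n\rceil$. For a random function $u$, define

$$\|u\|_*=(E\|u\|_2^q)^{1/q}+(E\|u\|_q^q)^{1/q}.$$

Let $P$ be the empirical measure of $N$ observations, where $\lfloor n/L\rfloor\le N\le n$, and let $u$ be independent of $P$. For $0<c\le1$ and $\delta_c=\log n/(nc^d)$,

$$\|(P-f)*D_cu\|_*\le C(\sqrt{\delta_c}+\delta_c)\|u\|_*, \tag{18}$$

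$$\|f*D_c(P-f)\|_*\le C\sqrt{\log n/n}. \tag{19}$$

To see this, condition on $u$. The $L^2$ parts follow from the variance formula and the bounded differences inequality. For the $L^q$ part of (18), we use Rosenthal's inequality in the form given in [18]: independent centred variables satisfy

$$\Big(E\Big|\sum\xi_i\Big|^q\Big)^{1/q}\le C\sqrt q\Big(\sum E\xi_i^2\Big)^{1/2}+Cq\Big(\sum E|\xi_i|^q\Big)^{1/q}.$$

Apply it at each $z$ and integrate, using $N^{1/q}\le e$, $\|f*(D_cu)^2\|_{q/2}\le Cc^{-d}\|u\|_2^2$ and $\|D_cu\|_q\le c^{-d}\|u\|_q$. For the $L^q$ part of (19), symmetrization and Khintchine's inequality bound the $q$th moment at $z$ by $(Cq/N)^{q/2}Ef(z-cZ)^q$, and we integrate again.

If $u$ is a random probability density, then $\|f*D_cu\|_*\le C$. Thus (18) yields

$$\|P*D_cu\|_*\le C(1+\delta_c)(1+\|u\|_*). \tag{20}$$

*Step 3: repeated indices.* Group the $n^L$ terms of $S_b$ according to the partition of $\{0,\dots,L-1\}$ defined by equal indices. Consider a partition with $\ell$ blocks, whose least elements are $0=k_1<\dots<k_\ell$. Let $c_i\in[b^{k_i},2b^{k_i}]$ be the sum of $b^k$ over block $i$, and put $k_{\ell+1}=L$, $c_{\ell+1}=b^L$. This group has total weight $n(n-1)\cdots(n-\ell+1)/n^L\le n^{\ell-L}$.

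Choose $\ell$ disjoint subsamples of size $\lfloor n/L\rfloor$, with empirical measures $P^{(1)},\dots,P^{(\ell)}$. Define

$$h_{\ell+1}=D_{r/b^L}\kappa,\qquad h_i=P^{(i)}*D_{c_{i+1}/c_i}h_{i+1}.$$

By symmetry, the average of the terms in the group equals the average of $D_{c_1}h_1$ over all choices of subsamples.

For each choice, the $P^{(i)}$ are independent and $\|h_{\ell+1}\|_*\le C$. Since $\delta\le1$, we have $1+\delta_{c_{i+1}/c_i}\le Cb^{-d(k_{i+1}-k_i-1)}$. Iterating (20) gives $\|D_{c_1}h_1\|_*\le Cb^{-d(L-\ell)}$. By Minkowski's inequality, each group with $\ell<L$ therefore contributes at most $C(nb^d)^{\ell-L}\le C\delta$ in the norm $\|\cdot\|_*$.

*Step 4: distinct indices.* For $\ell=L$ the weight is $1-O(1/n)$. Here $h_i=P^{(i)}*D_bh_{i+1}$, and $\|h_i\|_*\le C$ for all $i$. Put $\bar h_i=Eh_i$ and $u_i=h_i-\bar h_i$.

Replace the empirical factors of $h_i$ by $f$, one at a time. This writes $u_i$ as a sum of at most $L$ terms, each the convolution of some $D_c(P^{(j)}-f)$ with a probability measure. By (19), $\|f*D_bu_i\|_*\le C\sqrt{\log n/n}$. Moreover,

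$$u_2=(P^{(2)}-f)*D_bh_3+f*D_bu_3,$$

$$h_1-P^{(1)}*D_b\bar h_2=(P^{(1)}-f)*D_bu_2+f*D_bu_2.$$

By (18), the first identity gives $\|u_2\|_*\le C\sqrt\delta$. The right side of the second then has norm at most $C\epsilon$.

Put $G_b=P_n*D_b\bar h_2$. Averaging over subsamples and adding the groups of Step 3 gives the first of the bounds

$$\|S_b-G_b\|_*\le C\epsilon,\qquad\|G_b-EG_b\|_*\le C\sqrt\delta,\qquad\|b\,\partial_{z_j}G_b\|_*\le C. \tag{21}$$

The other two follow from (18) and Young's inequality. Indeed, $\bar h_2$ is the convolution of $f$ with a probability measure, so $\bar h_2$ and $\nabla\bar h_2$ are bounded in $L^1\cap L^\infty$.

*Step 5: uniform bounds.* Let $F(z,b)$ be any of $(S_b-G_b)/\epsilon$, $(G_b-EG_b)/\sqrt\delta$ and $b\,\partial_{z_j}G_b$. By (21), $E\int_{I_n}\int|F|^q\,dz\,db\le C^q$.

Each of $S_b$, $G_b$ and $EG_b$ is an average of translates of $D_r\kappa$. On $\Omega_n$, the function $F$ is therefore Lipschitz in $(z,b)$, with a constant polynomial in $n$. If $|F|>M+1$ somewhere, then $|F|>M$ on a set of measure at least $n^{-C_3}$. This has probability at most $n^{C_3}(C/M)^q$, which is below $n^{-2}$ for a large constant $M$. By the Borel–Cantelli lemma, the bounds (21) hold almost surely in the supremum norm, uniformly on $I_n$, with larger constants.

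Finally, $D_b\bar h_2$ is the convolution of $D_r\kappa$ with the law of $\sum_{k=1}^{L-1}b^kZ'_k$, and its factor $D_bf$ is $O(n^2)$-Lipschitz. It thus differs from the density of $\sum_{k\ge1}b^kZ'_k$ by $O(n^2(r+b^L))=O(n^{-2})$. Hence, uniformly over samples and $z$,

$$\tilde f_b(z)=G_b\Big(z+\frac{b\theta}{1-b}\Big)+O(n^{-2}).$$

Since $\|\nabla G_b\|_\infty=O(1/b)$, replacing $\theta$ by $\bar Z$ here costs $O(|\bar Z-\theta|)$. This is almost surely $O(\sqrt{\log n/n})$ by the law of the iterated logarithm. Together with (4) and (17), this proves (16). ■

We return to the conditional density. With $\Sigma_X=\operatorname{Cov}(X)$, put

$$B=\frac{\operatorname{tr}(\Sigma\nabla^2f(x,y))-f(y|x)\operatorname{tr}(\Sigma_X\nabla^2f_X(x))}{2f_X(x)},\qquad R=\frac{f(y|x)}{f_X(x)}\int_{\mathbb R^d}f^2.$$

**Theorem 2.4.** *Suppose that $f$ and $f_X$ satisfy $(A_1)$–$(A_3)$, and that $f(x,y)>0$. Let $\hat b$ be any statistic such that $n^{1/(d+4)}\hat b\to c$ in probability, for a constant $c\in(0,\infty)$. Then*

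$$n^{2/(d+4)}\big(\hat f_{\hat b}(y|x)-f(y|x)\big)\longrightarrow N(c^2B,\ c^{-d}R)\quad\text{in distribution.}$$

**Proof.** Put $z=(x,y)$. We begin with the bias. The vector $W_b$ is centred and tends to $Z'_0-\theta$ in $L^2$ as $b\to0$. Taylor's formula gives

$$E\tilde f_b(z)=Ef(z-bW_b)=f(z)+\tfrac12b^2\operatorname{tr}(\Sigma\nabla^2f(z))+o(b^2). \tag{22}$$

For the random part, let $b_n=cn^{-1/(d+4)}$ and

$$\xi_n(\tau)=(nb_n^d)^{1/2}\big(\tilde f_{\tau b_n}(z)-E\tilde f_{\tau b_n}(z)\big),\qquad\tfrac12\le\tau\le2.$$

The kernels $K_b(u)=EK_0(u-bW_b)$ are uniformly bounded and tend to $K_0$ in $L^2$. By Lindeberg's theorem, $\xi_n(1)\to N(0,f(z)\int f^2)$ in distribution.

The same representation, with $(A_1)$ and $(A_2)$, shows that $K_b$, $u\cdot\nabla K_b$ and $\partial_bK_b$ are bounded in $L^2\cap L^\infty$ for $b\le1/2$. Therefore

$$E\xi_n'(\tau)^2\le\|f\|_\infty\big\|\partial_\tau(D_\tau K_{\tau b_n})\big\|_2^2\le C.$$

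Integrating, we get $E\sup_{|\tau-1|\le a}|\xi_n(\tau)-\xi_n(1)|\le Ca$ for $a\le1/2$. Hence $\xi_n(\hat b/b_n)-\xi_n(1)\to0$ in probability. By (16) and (22),

$$\hat f_{\hat b}(z)=f(z)+\tfrac12b_n^2\operatorname{tr}(\Sigma\nabla^2f(z))+(nb_n^d)^{-1/2}\xi_n(1)+o_P(b_n^2).$$

Apply (16) and (22) also in dimension $p<d$. Since $(\log n/(nb_n^p))^{1/2}=o(b_n^2)$, they give

$$\hat f_{X,\hat b}(x)=f_X(x)+\tfrac12b_n^2\operatorname{tr}(\Sigma_X\nabla^2f_X(x))+o_P(b_n^2).$$

Taking the ratio proves the theorem. ■

### 2.5. Optimal choice of the smoothing parameter

If $B\ne0$, the second moment $c^4B^2+c^{-d}R$ of the limit law is smallest at

$$c_{opt}=\Big(\frac{dR}{4B^2}\Big)^{1/(d+4)}.$$

This value can be estimated from the family (4) alone, without differentiating any estimate. Put $b_0=n^{-1/(d+8)}$ and

$$\hat B=\frac{\hat f_{2b_0}(y|x)-\hat f_{b_0}(y|x)}{3b_0^2},\qquad\hat R=\frac{\hat f_{b_0}(y|x)}{\hat f_{X,b_0}(x)}\int\hat f_{b_0}^2,\qquad\hat b=\Big(\frac{d\hat R}{4n\hat B^2}\Big)^{1/(d+4)}.$$

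**Corollary 2.5.** *Let $f$, $f_X$ and $(x,y)$ be as in Theorem 2.4, with $B\ne0$. Almost surely, this $\hat b$ is well defined for large $n$, and $n^{1/(d+4)}\hat b\to c_{opt}$. Hence Theorem 2.4 applies with $c=c_{opt}$.*

**Proof.** We have $(\log n/(nb_0^d))^{1/2}=b_0^4\sqrt{\log n}=o(b_0^2)$. By (16) and (22), almost surely

$$\hat f_b(y|x)=f(y|x)+b^2B+o(b_0^2)\quad\text{for }b=b_0\text{ and }b=2b_0.$$

Thus $\hat B\to B$. Moreover, $\|E\tilde f_b-f\|_\infty=O(b^2)$ by $(A_3)$, so

$$\Big|\int\hat f_{b_0}^2-\int f^2\Big|\le2\|\hat f_{b_0}-f\|_\infty\to0.$$

Hence $\hat R\to R$. ■

## 3. A Normal Regression Example

Consider the model used in the simulations of [3], namely $Y=\beta X+\varepsilon$, with $X$ and $\varepsilon$ independent and standard normal. Here $d=2$, and $(A_1)$–$(A_3)$ hold. For large $n$, almost surely, the estimator exists exactly for $b\in(n^{-1/2},1)$. For $b$ of order $n^{-1/6}$, its order of smoothness tends to $2$.

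Let $\phi$ be the standard normal density and $u=y-\beta x$. The constants of Theorem 2.4 are

$$B=\tfrac12(u^2-1)\phi(u),\qquad R=\frac{\phi(u)}{4\pi\phi(x)}.$$

The classical estimator with standard Gaussian kernels and a common bandwidth has the same variance constant $R$, see [12]. Its bias constant is

$$\tfrac12\big\{(1+\beta^2)(u^2-1)-2\beta xu\big\}\phi(u).$$

In this model, full adjustment removes both the bias term due to the slope and the term due to the design density, at no first order cost in variance. This comparison is asymptotic and specific to the model. The sample size thresholds in Theorems 2.1 and 2.2 have not been optimized.

## References

[1] B. Bárány, and M. Rams, Smoothness of random self-similar measures on the line and the existence of interior points, arXiv:2412.06008.

[2] A. Bernacchia, and S. Pigolotti, Self-consistent method for density estimation, *Journal of the Royal Statistical Society B* **73**, (2011), 407–422.

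[3] Z. Chakhchoukh, and D. Yahia, Kernel adjusted conditional density estimation, *Journal of Numerical Mathematics and Stochastics* **10**(1), (2018), 20–31.

[4] G. Eichner, and W. Stute, Kernel adjusted nonparametric regression, *Journal of Statistical Planning and Inference* **142**(9), (2012), 2537–2544.

[5] U. Einmahl, and D. M. Mason, Uniform in bandwidth consistency of kernel-type function estimators, *Annals of Statistics* **33**, (2005), 1380–1403.

[6] P. Erdős, On a family of symmetric Bernoulli convolutions, *American Journal of Mathematics* **61**, (1939), 974–976.

[7] D.-J. Feng, and Z. Feng, Typical self-affine sets with non-empty interior, arXiv:2209.09126.

[8] D.-J. Feng, and H. Hu, Dimension theory of iterated function systems, *Communications on Pure and Applied Mathematics* **62**, (2009), 1435–1500.

[9] M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, *Annals of Mathematics* **180**, (2014), 773–822.

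[10] M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$, arXiv:1503.09043.

[11] J. E. Hutchinson, Fractals and self-similarity, *Indiana University Mathematics Journal* **30**, (1981), 713–747.

[12] R. J. Hyndman, D. M. Bashtannyk, and G. K. Grunwald, Estimating and visualizing conditional densities, *Journal of Computational and Graphical Statistics* **5**, (1996), 315–336.

[13] T. Jordan, M. Pollicott, and K. Simon, Hausdorff dimension for randomly perturbed self affine attractors, *Communications in Mathematical Physics* **270**, (2007), 519–544.

[14] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[15] OpenAI, The entropy-rate dimension formula for self-similar measures on the line, preprint, github.com/openai/math, 2026.

[16] Y. Peres, and W. Schlag, Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions, *Duke Mathematical Journal* **102**, (2000), 193–251.

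[17] Y. Peres, K. Simon, and B. Solomyak, Self-similar sets of zero Hausdorff measure and positive packing measure, *Israel Journal of Mathematics* **117**, (2000), 353–379.

[18] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Annals of Probability* **22**, (1994), 1679–1706.

[19] P. Shmerkin, On the exceptional set for absolute continuity of Bernoulli convolutions, *Geometric and Functional Analysis* **24**, (2014), 946–958.

[20] B. Solomyak, On the random series $\sum\pm\lambda^n$ (an Erdős problem), *Annals of Mathematics* **142**, (1995), 611–625.

[21] B. Solomyak, Fourier decay and absolute continuity for typical homogeneous self-similar measures in $\mathbb R^d$ for $d\ge3$, arXiv:2508.14698.

[22] R. Srihera, and W. Stute, Kernel adjusted density estimation, *Statistics & Probability Letters* **81**, (2011), 571–579.

[23] D. C. Ullrich, An extension of the Kahane–Khinchine inequality in a Banach space, *Israel Journal of Mathematics* **62**, (1988), 56–62.
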